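\documentclass[10pt]{article}
\usepackage[a4paper,margin=72pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Algorithm}{Algorithm}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\Fdag}{F^{\dagger}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\title{Minimax reconstruction of monotone functions\\ from observations that may fail silently}
\author{Claude}
\date{Autonomous unpublished manuscript}
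\maketitle

\begin{abstract}
An increasing function from $[0,1]$ to $[0,1]$ is to be bounded from below using $n$ adaptively chosen runs of an optimiser. Up to $k$ of the runs may fail without warning and return arbitrary underestimates. We prove that, for $1\leq k=o(n)$, the smallest $L^1$ error that can be guaranteed is asymptotic to
\[
  \frac{(k/n)^2}{1-\exp(-k^2/n)} .
\]
Thus $o(\sqrt n)$ failures cost nothing to leading order, whereas a single failure doubles the error of the best non-adaptive method. When $k\gg\sqrt n$, the adaptive error is the square of the non-adaptive one. The result allows for a tolerance in the successful runs, and extends Kiefer's theorem on the quadrature of monotone functions to unreliable data. The extremal observations follow a chain of hyperbolic arcs. The matching upper bound combines a fixed-point argument with an inequality for random interval covers. We also give a very simple algorithm that does not know $k$ and is asymptotically within a factor two of the optimum.

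\medskip\noindent\textbf{Keywords:} adaptive approximation $\bullet$ monotone functions $\bullet$ searching with lies $\bullet$ optimal recovery $\bullet$ uncertainty quantification

\smallskip\noindent\textbf{2020 Mathematics Subject Classification:} 65D15 $\bullet$ 65Y20 $\bullet$ 41A55 $\bullet$ 68T37
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper asks how accurately an increasing function $\Fdag$ can be reconstructed from one-sided observations when some of them are badly wrong and we are not told which. The setting comes from \citet{Bonnet2020}, whose main example is the least upper bound on a deviation probability over a class $\mathcal{A}$ of models,
\begin{equation}
  \label{eq:ouq}
  \Fdag(x)=\sup_{(g,\mu)\in\mathcal{A}}\P_{\Xi\sim\mu}[g(\Xi)\leq x].
\end{equation}
Each value of \eqref{eq:ouq} is computed by a global optimiser. The optimiser returns a feasible point, so it can only underestimate. Bonnet et al.\ point out that monotonicity then provides a check: an observation lying below another one to its left is poor and should be repeated. Their algorithm divides its effort between repeating old evaluations and adding new ones according to a user-chosen exchange rate. Its convergence is studied under assumptions that make all the observation errors tend to zero.

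A run that stalls at a local maximum need not violate monotonicity, however, and then the check does not see it. How many such \emph{silent failures} can a reconstruction absorb, and what do they cost? Suppose that at most $k$ out of $n$ runs fail and, for the moment, that the others are exact. The obvious precaution is to run the optimiser $k+1$ times at each site, which gives an $L^1$ error of about $(k+1)/n$. No non-adaptive method does better. For $k=0$, no adaptive method does better either \citep{Kiefer1957}.

The purpose of this article is to show that adaptivity helps as soon as failures are possible, and to determine by how much. We prove that the minimax error of a reconstruction from below is asymptotic to
\begin{equation}
  \label{eq:Psi}
  \Psi(n,k):=\frac{(K/N)^2}{1-e^{-K^2/N}},\qquad N:=n+1,\quad K:=k+1,
\end{equation}
whenever $n\to\infty$ and $k/n\to0$ (Theorem~\ref{thm:main}). For $k\ll\sqrt n$ this is the failure-free error $1/n$. For $k\gg\sqrt n$ it is $(k/n)^2$. Most of the work concerns the transition $k\asymp\sqrt n$, where the same evaluations have to resolve the function and to confirm one another. There we use a fixed-point argument to replace adversarial failures by random failures with an arbitrary law, and we bound the effect of any such law through a covering problem with exponentially distributed prices.

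With exact observations, the recovery of monotone functions has been studied by \citet{Kiefer1957} in the worst case, by \citet{Novak1992} for randomised quadrature, and by \citet{Gaillard2023}, who obtain function-dependent $L^p$ bounds up to logarithmic factors. Allowing a bounded number of wrong answers is the idea behind the R\'enyi--Ulam game, in which a single unknown number is sought; see \citet{Rivest1980}, who also treat one-sided lies, and the survey of \citet{Pelc2002}. It has been applied by \citet{Kenyon1990} to the evaluation of Boolean functions and by \citet{Selezneva2021} to the exact learning of monotone Boolean functions with one error. \citet{Shrotriya2022} study isotonic regression on a fixed design with corrupted signs. As far as we know, not even the order of the minimax error was known for the present problem.

Section~\ref{sec:setup} describes the model. Section~\ref{sec:algorithms} presents two algorithms and proves the upper bound. Section~\ref{sec:tests} gives the test functions that yield the lower bounds, and examines the case in which a fixed fraction of the runs fail. Section~\ref{sec:ouq} returns to \eqref{eq:ouq}, and Section~\ref{sec:conclusion} lists some open questions.

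\section{Notation and problem description}
\label{sec:setup}

The ground truth is a function $\Fdag\colon[0,1]\to[0,1]$ that is increasing in the weak sense and possibly discontinuous. An \emph{algorithm} chooses sites $x_1,\dots,x_n\in[0,1]$ one at a time and receives observations $y_1,\dots,y_n$. Each site is a deterministic function of the previous observations, and sites may be repeated. Only evaluations are counted, not the work needed to choose the sites. We fix a tolerance $\delta\in[0,1]$ and an integer $0\leq k\leq n$.

\begin{Assumption}
\label{ass:model}
Every observation satisfies $0\leq y_i\leq\Fdag(x_i)$. An evaluation \emph{succeeds} if $y_i\geq\Fdag(x_i)-\delta$ and \emph{fails} otherwise. At most $k$ evaluations fail.
\end{Assumption}

As in \citet{Bonnet2020}, the reconstruction is the conservative piecewise constant one,
\[
  F(x):=\max\bigl(\{0\}\cup\{y_i : x_i\leq x\}\bigr).
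\]
The quantity of interest is the minimax error
\[
  R(n,k,\delta):=\inf_{\text{algorithms}}\ \sup\ \|\Fdag-F\|_1 ,
\]
where the supremum is over all $\Fdag$ and all observations allowed by Assumption~\ref{ass:model}. Extra evaluations never increase the error, so it does not matter whether an algorithm uses exactly $n$ evaluations or at most $n$.

\begin{Remark}
\label{rmk:quadrature}
Since $y_i\leq F(x_i)\leq\Fdag(x_i)$, the function $F$ is itself a possible ground truth for the observed data, and it is the smallest one. Hence no other guaranteed lower bound improves on $F$. Moreover, the possible values of $\int_0^1\Fdag$ have minimum $\int_0^1F$, and the best estimate of the integral is the midpoint of their range. The minimax error of \emph{quadrature} under Assumption~\ref{ass:model} is therefore exactly $\frac12R(n,k,\delta)$. Kiefer's theorem is the statement $R(n,0,0)=1/N$.
\end{Remark}

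It is convenient to measure the error in horizontal slices. For $t\in(0,1]$, let
\[
  P(t):=\min\bigl(\{1\}\cup\{x_i: y_i\geq t\}\bigr),\qquad
  Q(t):=\inf\bigl(\{1\}\cup\{x:\Fdag(x)\geq t+\delta\}\bigr).
\]
The sets $\{F\geq t\}$ and $\{(\Fdag-\delta)^+\geq t\}$ have lengths $1-P(t)$ and $1-Q(t)$ respectively, so
\begin{equation}
  \label{eq:slices}
  \|\Fdag-F\|_1\leq\delta+\int_0^1\bigl(P(t)-Q(t)\bigr)\,dt .
\end{equation}
By monotonicity of $\Fdag$,
\begin{equation}
  \label{eq:witness}
  Q(t)\geq x_i\quad\text{whenever evaluation $i$ succeeds and $y_i<t$.}
\end{equation}
Finally, we record two properties of \eqref{eq:Psi}. Since $s/(1-e^{-s})\geq\max\{s,1+s/2\}$ for $s>0$, and since $N^2\Psi(n,k)$ increases with $n$,
\begin{equation}
  \label{eq:Psi-facts}
  \Psi(n,k)\geq\max\Bigl\{\frac{K^2}{N^2},\ \frac1N+\frac{K^2}{2N^2}\Bigr\},
  \qquad
  \Psi(n',k)\leq\Bigl(\frac{n+1}{n'+1}\Bigr)^2\Psi(n,k)\quad\text{for }n'\leq n .
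\end{equation}

\section{Reconstruction algorithms}
\label{sec:algorithms}

We use two algorithms. The first is asymptotically optimal when $\sqrt n\ll k\ll n$. The second calls the first as a subroutine and attains the sharp constant for smaller $k$.

\subsection{Algorithms}

The first algorithm sweeps from right to left, keeping a threshold that the next observation has to reach. If the observation falls short, the threshold is lowered by one notch and the evaluation is repeated. A large drop is therefore accepted only after many repetitions. This is the classical saddleback walk \citep[see][]{Bird2006}, except that each comparison uses a fresh evaluation. We state it for a set $B$ of levels; the basic case is $B=(0,1]$, for which $\chi(y)=y$ below.

\begin{Algorithm}[Staircase sweep]
\label{alg:sweep}
The inputs are an integer $r\geq1$ and a finite union of intervals $B\subseteq(0,1]$ of length $|B|>0$. Put $\chi(y):=|B\cap(0,y]|/|B|$ and start from $i=j=r-1$. While $i\geq1$:
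\begin{enumerate}
  \item evaluate at $i/r$ and call the observation $y$;
  \item if $\chi(y)\geq j/r$, \emph{accept} it and decrease $i$ by one; otherwise \emph{reject} it and decrease $j$ by one.
\end{enumerate}
\end{Algorithm}

Every observation is accepted once $j=0$, so at most $2(r-1)$ evaluations are made.

The second algorithm first sketches $\Fdag$ cheaply. It then spends almost all of its budget on a set of sites adapted to the sketch, in the following sense. Let $\cS$ be the family of subsets of $\{1,\dots,n\}$ with at most $k$ elements, thought of as possible sets of failures. For $S\in\cS$ and $1\leq b\leq N$, let
\[
  \ell_S(b):=\max\bigl(\{0,\dots,b-1\}\setminus S\bigr)
\]
be the last index before $b$ that is not in $S$. We write $\TV$ for total variation, taken over $\Reals$ unless an interval is specified.

\begin{Definition}
\label{def:balanced}
An \emph{$n$-point design} is a sequence $0=u_0\leq u_1\leq\dots\leq u_n\leq u_N=1$. Its \emph{gap functions} are
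\[
  \phi_S:=\sum_{b=1}^N\bigl(u_b-u_{\ell_S(b)}\bigr)\indic_{(u_{b-1},u_b]},\qquad S\in\cS .
\]
Given a probability measure $\rho$ on $\Reals$, the design is \emph{$(k,\rho)$-balanced} if, for every $S\in\cS$,
\[
  \int\phi_S\,d\rho\leq\Psi(n,k)\qquad\text{and}\qquad\TV(\phi_S)\leq4K\Psi(n,k).
\]
\end{Definition}

If the observations at $u_1,\dots,u_n$ follow the distribution function of $\rho$, then $\int\phi_S\,d\rho$ is the area left uncertain when those indexed by $S$ cannot be trusted. The bound on the variation makes this area insensitive to small errors in $\rho$. Proposition~\ref{prop:balanced} will show that balanced designs exist.

\begin{Algorithm}[Sketch, balance and repair]
\label{alg:main}
The inputs are $n$, $k$ and positive integers $M$, $d$ such that $n':=n-M(d+2)\geq1$. Put $\omega:=2^{-d}$.
\begin{enumerate}
  \item \emph{Sketch.} For each $j=1,\dots,M$, perform a separate search: bisect $[0,1]$ $d$ times, evaluating at the midpoint and keeping the left half if and only if the observation is at least $j/M$. Let $\zeta_j$ be the left endpoint of the final interval. Put $\xi_j:=\min_{i\geq j}\zeta_i$ and $\xi_0=\xi_{-1}:=0$.
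  \item \emph{Balance.} Let $\rho$ be the average of the uniform distributions on $[\xi_j-\omega,\xi_j]$, $j=1,\dots,M$. Evaluate at the points $u_1,\dots,u_{n'}$ of a $(k,\rho)$-balanced $n'$-point design.
  \item \emph{Repair.} \emph{Flag} the strip $\Sigma_j:=((j-1)/M,j/M]$ if some observation made so far has $x_i<\xi_{j-2}$ and $y_i>(j-1)/M$. Let $B$ be the union of the flagged strips. If $B\neq\varnothing$, run Algorithm~\ref{alg:sweep} on $B$ with $r=M$.
\end{enumerate}
\end{Algorithm}

The three steps make at most $Md+n'+2M=n$ evaluations.

\subsection{Proof of the error bounds}

We first analyse the sweep. We then prove the key inequality, Proposition~\ref{prop:walk}, deduce the existence of balanced designs, and analyse Algorithm~\ref{alg:main}. The results are combined in Theorem~\ref{thm:upper}.

\begin{Proposition}
\label{prop:sweep}
For any data set that contains a run of Algorithm~\ref{alg:sweep},
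\[
  \int_B(P-Q)\,dt\leq|B|\Bigl(\frac1r+\frac{K^2}{4r^2}\Bigr).
\]
In particular, with $B=(0,1]$ and $r=\lfloor n/2\rfloor+1$, the algorithm makes at most $n$ evaluations and, without knowing $k$ or $\delta$, achieves
\begin{equation}
  \label{eq:sweep}
  \|\Fdag-F\|_1\leq\delta+\frac2N+\frac{K^2}{N^2}\leq\delta+2\Psi(n,k).
\end{equation}
\end{Proposition}

\begin{proof}
Let $f:=\chi\circ(\Fdag-\delta)^+$. This function is increasing with values in $[0,1]$, and a successful evaluation at $x$ has $\chi(y)\geq f(x)$. Let $k_1$ count the evaluations so far that both failed and were rejected. We claim that, throughout the run,
\[
  f(i/r)\leq(j+1+k_1)/r .
\]
This holds at the start, and an acceptance preserves it because $f$ is increasing. The rejection of a failed evaluation leaves $j+k_1$ unchanged. The rejection of a successful one shows that $f(i/r)<j/r$, so the claim still holds after $j$ is decreased.

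Let $z_i$ be the accepted value of $\chi(y)$ at $i/r$. If that evaluation succeeded, then $f(i/r)-z_i\leq0$. If it failed, then $f(i/r)-z_i\leq(k_1+1)/r$ by the claim, where $k_1$ now denotes the final count. The second case occurs at most $k-k_1$ times. Since $f$ and $\chi\circ F$ are increasing and $\chi(F(i/r))\geq z_i$,
\[
  \int_0^1(f-\chi\circ F)\,dx
  \leq\frac1r+\frac1r\sum_{i=1}^{r-1}\bigl(f(i/r)-z_i\bigr)
  \leq\frac1r+\frac{(k-k_1)(k_1+1)}{r^2}
  \leq\frac1r+\frac{K^2}{4r^2}.
\]
By Fubini's theorem, the left-hand side equals $|B|^{-1}\int_B(P-Q)\,dt$. Finally, \eqref{eq:sweep} follows from \eqref{eq:slices}, the inequality $r\geq N/2$, and \eqref{eq:Psi-facts}.
\end{proof}

Now let $S$ be a random element of $\cS$ with law $\nu$, and define numbers $X_0,\dots,X_N$ by
\begin{equation}
  \label{eq:recursion}
  X_0:=0,\qquad X_b:=1+\E_\nu\bigl[X_{\ell_S(b)}\bigr].
\end{equation}
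Thus $X_b$ is the expected time to reach $0$ from $b$ for a walk that draws a fresh copy of $S$ at each step and applies $\ell_S$. The design $u_b=X_b/X_N$ will have expected gap $1/X_N$ everywhere, so we need a lower bound on $X_N$.

\begin{Proposition}
\label{prop:walk}
For every law $\nu$ on $\cS$, one has $X_N\geq1/\Psi(n,k)$.
\end{Proposition}

\begin{proof}
A \emph{block} is a set $W=\{i+1,\dots,j\}$ with $0\leq i<j\leq N$. We write $i(W):=i$ and call $W$ \emph{long} if $|W|\geq2$. The consecutive elements of $\{0,\dots,N\}\setminus S$ partition $\{1,\dots,N\}$ into blocks, and the block containing $b$ has $i(W)=\ell_S(b)$. The blocks of this partition satisfy $\sum(|W|-1)=|S|\leq k$. Since $(s+1)^2+(t+1)^2\leq(s+t+1)^2$ for $s,t\geq1$, the long ones satisfy $\sum|W|^2\leq K^2$. Hence, if $\pi_W$ is the probability that the long block $W$ belongs to the partition,
\begin{equation}
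  \label{eq:budget}
  \sum_{W\text{ long}}\pi_W|W|^2\leq K^2 .
\end{equation}

Discard the long blocks with $\pi_W=0$. Give the remaining long blocks independent exponential prices $\tau_W$ with rates $\pi_W$, and give every singleton the price $1$. Let $D_b$ be the least total price of a family of blocks whose union contains $\{1,\dots,b\}$, so that $0=D_0\leq D_1\leq\dots\leq D_N$. We show that
\[
  X_N\geq\E D_N\geq1/\Psi(n,k).
\]

\emph{Step 1: $\E D_b\leq X_b$.} Fix $b\geq1$. A cheapest cover of $\{1,\dots,b\}$ has exactly one block containing $b$, because of two such blocks one would be redundant. For each block $W\ni b$, let $A_W$ be the event that every cheapest cover uses $W$. These events are disjoint.

Let $W\ni b$ be long, and let $D'$ be the least price of a cover of $\{1,\dots,b\}$ that does not use $W$. Then $D_b=\min\{D',D_{i(W)}+\tau_W\}$. Here $D'\geq D_{i(W)}$, and neither of these two variables depends on $\tau_W$. Since $\pi_W\E\min\{s,\tau_W\}=\P[\tau_W<s]$ for every $s\geq0$,
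\begin{equation}
  \label{eq:long}
  \pi_W\,\E\bigl[D_b-D_{i(W)}\bigr]=\P\bigl[D_{i(W)}+\tau_W<D'\bigr]=\P[A_W].
\end{equation}

We turn to the singleton $\{b\}$. For $i<b$, let $D_i^\circ$ be the least price of a cover of $\{1,\dots,i\}$ by blocks that do not contain $b$. With $W$ ranging over the long blocks containing $b$, put
\[
  c:=\sum_W\pi_W,\qquad Z:=\min_W\bigl(D^\circ_{i(W)}+\tau_W\bigr),
\]
where $Z=\infty$ if there are none. Then $D_b=\min\{D_{b-1}^\circ+1,Z\}$. A cover of $\{1,\dots,b-1\}$ either has no block containing $b$ or covers $b$ as well, so $D_{b-1}=\min\{D_{b-1}^\circ,Z\}$. It follows that $D_b-D_{b-1}\leq\indic\{Z>D^\circ_{b-1}\}$. The variables $D_i^\circ$ are independent of the prices $\tau_W$ that occur in $Z$, and $D^\circ_{i(W)}\leq D^\circ_{b-1}$. The lack of memory of the exponential distribution therefore gives
\begin{equation}
  \label{eq:short}
  \P[A_{\{b\}}]=\P[Z>D_{b-1}^\circ+1]=e^{-c}\,\P[Z>D_{b-1}^\circ]\geq(1-c)\,\E[D_b-D_{b-1}].
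\end{equation}

Write $Y_b:=\E D_b$. The number $1-c$ is the probability that $\{b\}$ belongs to the partition defined by $S$. Adding \eqref{eq:short} to the sum of \eqref{eq:long} over the long blocks $W\ni b$, we obtain
\[
  \E_\nu\bigl[Y_b-Y_{\ell_S(b)}\bigr]=(1-c)(Y_b-Y_{b-1})+\sum_W\pi_W\bigl(Y_b-Y_{i(W)}\bigr)\leq1 .
\]
Comparison with \eqref{eq:recursion} gives $Y_b\leq X_b$ by induction on $b$.

\emph{Step 2: $\E D_N\geq1/\Psi(n,k)$.} Let $\theta_b$ be the least price per element among the blocks containing $b$. Every block $W$ costs at least $\sum_{b\in W}\theta_b$, so $D_N\geq\sum_{b=1}^N\theta_b$. Now $\theta_b$ is the minimum of $1$ and an exponential variable of rate
\[
  \gamma_b:=\sum_{W\ni b,\ W\text{ long}}\pi_W|W| .
\]
Hence $\E\theta_b=\psi(\gamma_b)$, where $\psi(s):=\int_0^1e^{-st}\,dt$ is convex and decreasing. By \eqref{eq:budget}, $\sum_b\gamma_b\leq K^2$, and Jensen's inequality yields
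\[
  \E D_N\geq N\psi(K^2/N)=\frac{N^2}{K^2}\bigl(1-e^{-K^2/N}\bigr)=\frac1{\Psi(n,k)} .\qedhere
\]
\end{proof}

To pass from random to adversarial failures we use the lemma of \citet{KKM1929}, in the following form. Let $\Delta$ be the simplex of probability measures on a finite set $\cS$, and let $C_S$, $S\in\cS$, be closed subsets of $\Delta$. If every $\nu\in\Delta$ lies in $C_S$ for some $S$ with $\nu(S)>0$, then the sets $C_S$ have a common point.

\begin{Proposition}
\label{prop:balanced}
For all $n\geq1$ and $k\geq0$, and every atomless probability measure $\rho$ on $\Reals$, there is a $(k,\rho)$-balanced $n$-point design.
\end{Proposition}

\begin{proof}
Fix $\nu\in\Delta$, and put $w_b:=X_b-X_{b-1}$ and $p_b:=\P_\nu[b\in S]$. Note that $w_1=1$. The index $\ell_S(b+1)$ equals $\ell_S(b)$ if $b\in S$, and equals $b$ otherwise. By \eqref{eq:recursion} and induction on $b$,
\[
  w_{b+1}=\E_\nu\bigl[\indic\{b\notin S\}(X_b-X_{\ell_S(b)})\bigr]\geq(1-p_b)w_b\geq0 .
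\]
So $X$ is increasing, and \eqref{eq:recursion} then gives $w_b\leq1$. In particular $u_b:=X_b/X_N$ is a design; we denote its gap functions by $\phi_S^\nu$. Moreover,
\[
  \sum_{b=1}^n(w_{b+1}-w_b)^+=w_N-w_1+\sum_{b=1}^n(w_b-w_{b+1})^+\leq\sum_{b=1}^np_b\leq k .
\]
For any fixed $S\in\cS$, the sequence $X_b-X_{\ell_S(b)}$ starts at $1$. From $b$ to $b+1$ it increases by $w_{b+1}\leq1$ if $b\in S$, and by at most $w_{b+1}-w_b$ otherwise. Extended by zero at both ends, it thus has total increase at most $1+2k$, and total variation at most $2(1+2k)\leq4K$. By Proposition~\ref{prop:walk}, $\TV(\phi_S^\nu)\leq4K\Psi(n,k)$ for all $S$ and all $\nu$.

It remains to choose $\nu$. The design depends continuously on $\nu$ and $\rho$ has no atoms, so
\[
  J_S(\nu):=\int\phi_S^\nu\,d\rho=\sum_{b=1}^N\bigl(u_b-u_{\ell_S(b)}\bigr)\,\rho\bigl((u_{b-1},u_b]\bigr)
\]
is continuous on $\Delta$. By \eqref{eq:recursion}, $\E_\nu[u_b-u_{\ell_S(b)}]=1/X_N$ for every $b$. Consequently,
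\[
  \sum_{S\in\cS}\nu(S)J_S(\nu)\leq1/X_N\leq\Psi(n,k).
\]
The closed sets $C_S:=\{\nu:J_S(\nu)\leq\Psi(n,k)\}$ therefore satisfy the hypothesis of the lemma, and any common point gives a balanced design.
\end{proof}

\begin{Proposition}
\label{prop:main}
If $\delta\leq1/M$, then Algorithm~\ref{alg:main} achieves
\begin{equation}
  \label{eq:finite}
  \|\Fdag-F\|_1\leq\delta+\Bigl(1+\frac{8K}M\Bigr)\Psi(n',k)+2\omega+\frac kM\Bigl(\frac1M+\frac{K^2}{4M^2}\Bigr).
\end{equation}
\end{Proposition}

\begin{proof}
Let $P_2\geq P$ be defined like $P$, using only the data from the first two steps. The right endpoint $\zeta_j+\omega$ of the $j$th search is either $1$ or a site with an observation of at least $j/M$. Hence $P_2(j/M)\leq\zeta_j+\omega$ and, as $P_2$ is increasing,
\begin{equation}
  \label{eq:right}
  P_2(j/M)\leq\xi_j+\omega .
\end{equation}
The left endpoint $\zeta_j$ is either $0$ or a site at which that search observed a value below $j/M$. By \eqref{eq:witness},
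\begin{equation}
  \label{eq:left}
  Q(j/M)\geq\zeta_j\geq\xi_j\quad\text{if the $j$th search contains no failure.}
\end{equation}

\emph{Flagged strips.} Suppose that the observation $(x_i,y_i)$ causes $\Sigma_j$ to be flagged. Then $j\geq3$ and
\[
  \Fdag(x_i)\geq y_i>(j-1)/M\geq(j-2)/M+\delta .
\]
Thus $Q((j-2)/M)\leq x_i<\xi_{j-2}$, and by \eqref{eq:left} search $j-2$ contains a failure. Different searches use different evaluations, so $|B|\leq k/M$. By Proposition~\ref{prop:sweep}, $\int_B(P-Q)\,dt$ is at most the last term of \eqref{eq:finite}.

\emph{Unflagged strips.} Let $S\subseteq\{1,\dots,n'\}$ index the failures in the second step. We claim that, for every $t\in(0,1]$,
\begin{equation}
  \label{eq:gap}
  x-Q(t)\leq\phi_S(x)\qquad\text{for all real }x\leq P_2(t).
\end{equation}
This is clear for $x\leq0$. Otherwise $x\in(u_{b-1},u_b]$ for some $b$; put $\ell:=\ell_S(b)$. If $\ell\geq1$, then the evaluation at $u_\ell$ succeeded, and its value is below $t$ because $u_\ell<x\leq P_2(t)$. So $Q(t)\geq u_\ell$ by \eqref{eq:witness}, and the same is trivially true if $\ell=0$. Hence $x-Q(t)\leq u_b-u_\ell$, which is \eqref{eq:gap}.

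Define the moving average $\bar\phi(z):=\omega^{-1}\int_{z-\omega}^z\phi_S(x)\,dx$. Since the design is balanced,
\begin{equation}
  \label{eq:average}
  \frac1M\sum_{j=1}^M\bar\phi(\xi_j)=\int\phi_S\,d\rho\leq\Psi(n',k),\qquad
  \TV(\bar\phi)\leq\TV(\phi_S)\leq4K\Psi(n',k).
\end{equation}
Let $t$ lie in an unflagged strip $\Sigma_j$. The flagging rule and \eqref{eq:right} give $\xi_{j-2}\leq P_2(t)\leq\xi_j+\omega$. Put $z:=\min\{P_2(t),\xi_j\}\in[\xi_{j-2},\xi_j]$. Every $x\in[z-\omega,z]$ satisfies $P_2(t)-2\omega\leq x\leq P_2(t)$. Averaging \eqref{eq:gap} over these $x$, we find
\[
  P(t)-Q(t)\leq2\omega+\bar\phi(z)\leq2\omega+\bar\phi(\xi_j)+\TV\bigl(\bar\phi;[\xi_{j-2},\xi_j]\bigr).
\]
The right-hand side is non-negative for every $j$. As the sequence $(\xi_j)$ is increasing, the variations sum to at most $2\TV(\bar\phi)$. Integrating over the unflagged strips and using \eqref{eq:average} gives
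\[
  \int_{(0,1]\setminus B}(P-Q)\,dt\leq2\omega+\Bigl(1+\frac{8K}M\Bigr)\Psi(n',k).
\]
The result now follows from \eqref{eq:slices}.
\end{proof}

\begin{Theorem}[Upper bound]
\label{thm:upper}
There is an absolute constant $C$ such that, for all $n\geq2$, $0\leq k\leq n$ and $\delta\in[0,1]$,
\[
  R(n,k,\delta)\leq\bigl(1+Cn^{-1/10}\log n\bigr)\bigl(\delta+\Psi(n,k)\bigr).
\]
\end{Theorem}

\begin{proof}
By \eqref{eq:sweep} we may assume that $n$ is large. Put $M:=\lceil n^{9/10}\rceil$ and $d:=\lceil2\log_2n\rceil$, and write $\Psi:=\Psi(n,k)$.

If $K>n^{3/5}$ or $\delta>1/M$, then $2/N=O(n^{-1/10})(\delta+K^2/N^2)$. Since $K^2/N^2\leq\Psi$, the claim follows from \eqref{eq:sweep}.

Otherwise we apply Proposition~\ref{prop:main}, and estimate its terms by \eqref{eq:Psi-facts}. We have $K/M\leq n^{-3/10}$ and $\Psi(n',k)\leq(1+O(n^{-1/10}\log n))\Psi$. Also $2\omega\leq2n^{-2}=O(n^{-1})\Psi$. Finally, as $M\leq N$,
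\[
  \frac kM\Bigl(\frac1M+\frac{K^2}{4M^2}\Bigr)\leq\frac{kN^2}{M^3}\Bigl(\frac1N+\frac{K^2}{2N^2}\Bigr)=O(n^{-1/10})\Psi .\qedhere
\]
\end{proof}

\section{Test cases}
\label{sec:tests}

The following test cases are treated analytically and give lower bounds for whole classes of algorithms. Throughout, $k<n$ and
\[
  m:=\lceil N/K\rceil\geq2 .
\]

\subsection{The observations follow a chain of hyperbolic arcs}

In this example the observations lie on a continuous, strictly increasing curve, so a consistency check never detects anything.

\begin{Proposition}
\label{prop:lower}
With $\lambda:=(N+1)/(m-1)^2$,
\[
  R(n,k,\delta)\geq\delta+\frac{1-\delta}{m^2(1-e^{-\lambda})}\geq\delta+(1-\delta)\Bigl(1-\frac KN\Bigr)^3\Psi(n,k).
\]
\end{Proposition}

\begin{proof}
The function $h(x):=x/(e^\lambda-(e^\lambda-1)x)$ is an increasing bijection of $[0,1]$. Direct integration gives
\begin{equation}
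  \label{eq:hyperbola}
  \sigma:=\int_0^1\sqrt{h'}\,dx=\frac{\lambda e^{\lambda/2}}{e^\lambda-1},\qquad
  \int_0^1(1-h)\,dx=\frac1{1-e^{-\lambda}}-\frac{\sigma^2}\lambda .
\end{equation}
Let $H(x):=(j+h(mx-j))/m$ on $[j/m,(j+1)/m]$, for $j=0,\dots,m-1$. Run any algorithm, answering each evaluation at $x$ with $(1-\delta)H(x)$. The reconstruction is $F=(1-\delta)L$, where $L(x)$ is the value of $H$ at the last site in $[0,x]$, or $0$ if there is none.

Since $mK>n$, one of the open intervals $I=(j/m,(j+1)/m)$ receives at most $k$ evaluations. Call \emph{nodes} the points $0$ and $1$, the endpoints of $I$, and the sites outside $I$. Let $U(x)$ be the value of $H$ at the first node in $[x,1]$. Then $U$ is increasing and $U\geq H$, with equality at the nodes. So the ground truth $\Fdag:=\delta+(1-\delta)U$ satisfies Assumption~\ref{ass:model} for these observations, and the error is $\delta+(1-\delta)\int_0^1(U-L)\,dx$.

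On $I$ we have $U=(j+1)/m$ and $L\leq H$, so
\[
  \int_I(U-L)\,dx\geq\frac1{m^2}\int_0^1(1-h)\,dx .
\]
There are at most $N+1$ other intervals $(\alpha,\beta)$ between consecutive nodes, and $U-L\geq H(\beta)-H(\alpha)$ on each of them. Two applications of the Cauchy--Schwarz inequality give
\[
  \int_{[0,1]\setminus I}(U-L)\,dx
  \geq\sum_{(\alpha,\beta)}\Bigl(\int_\alpha^\beta\sqrt{H'}\,dx\Bigr)^2
  \geq\frac1{N+1}\Bigl(\frac{(m-1)\sigma}m\Bigr)^2=\frac{\sigma^2}{m^2\lambda}.
\]
Adding these bounds and using \eqref{eq:hyperbola} proves the first inequality.

For the second, note that $t\mapsto t(1-e^{-(N+1)/t})$ is increasing and that $m-1\leq N/K$. Together with the concavity of $s\mapsto1-e^{-s}$, this gives
\[
  (m-1)^2(1-e^{-\lambda})\leq\frac{N^2}{K^2}\bigl(1-e^{-(1+1/N)K^2/N}\bigr)\leq\frac{1+1/N}{\Psi(n,k)} .
\]
It remains to observe that both $1-1/m$ and $(1+1/N)^{-1}$ are at least $1-K/N$.
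\end{proof}

\begin{Theorem}[Minimax error]
\label{thm:main}
If $n\to\infty$ and $k/n\to0$, then, uniformly in $\delta\in[0,1]$,
\[
  R(n,k,\delta)=(1+o(1))\Bigl(\delta+\frac{(K/N)^2}{1-e^{-K^2/N}}\Bigr).
\]
In particular, if $k/\sqrt n\to\kappa\in(0,\infty)$, then $nR(n,k,0)\to\kappa^2/(1-e^{-\kappa^2})$. The minimax quadrature error is half as large.
\end{Theorem}

\begin{proof}
In this limit $K/N\to0$ and $\Psi(n,k)\to0$, so that $\delta\Psi(n,k)=o(1)\,\delta$. The bounds of Theorem~\ref{thm:upper} and Proposition~\ref{prop:lower} therefore agree to leading order. The last statement is Remark~\ref{rmk:quadrature}.
\end{proof}

\subsection{\texorpdfstring{$\Fdag$}{The ground truth} is a step function}

A single jump is enough to show that the sites must be chosen adaptively.

\begin{Proposition}
\label{prop:nonadaptive}
For $\delta=0$, the minimax error among algorithms that fix their sites in advance is exactly $1/m$.
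\end{Proposition}

\begin{proof}
Order the sites as $x_1\leq\dots\leq x_n$, and put $x_0:=0$ and $x_i:=1$ for $i>n$. One of the $m$ intervals $(\alpha,\beta)=(x_{jK},x_{(j+1)K})$, $0\leq j<m$, has length at least $1/m$, and it receives at most $k$ evaluations. Take $\Fdag=\indic_{(\alpha,1]}$ and let these evaluations return $0$. The error is at least $1/m$.

Conversely, $(m-1)K\leq n$, so we may evaluate $K$ times at each of the sites $j/m$, $0<j<m$. Then $F=\Fdag$ at these sites, and the error is at most $1/m$.
\end{proof}

Table~\ref{tab:values} compares this with the non-asymptotic bounds for adaptive algorithms.

\begin{table}[ht]
\centering
\begin{tabular}{|r|c|c|c|}
\hline
$k$ & Lower bound (Proposition~\ref{prop:lower}) & Guarantee \eqref{eq:sweep} for Algorithm~\ref{alg:sweep} & Best non-adaptive\\ \hline
$9$ & $1.00\times10^{-4}$ & $2.01\times10^{-4}$ & $10^{-3}$\\
$99$ & $1.56\times10^{-4}$ & $3.00\times10^{-4}$ & $10^{-2}$\\
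$999$ & $1.00\times10^{-2}$ & $1.02\times10^{-2}$ & $10^{-1}$\\ \hline
\end{tabular}
\caption{Worst-case errors for $n=9999$ and $\delta=0$.}
\label{tab:values}
\end{table}

\subsection{Influence of the failure fraction}

Theorem~\ref{thm:main} requires $k/n\to0$. We now take $\delta=0$ and let $k/n\to\eta\in(0,1]$.

\subsubsection{Case \texorpdfstring{$0<\eta<1$}{0 < eta < 1}}

Propositions~\ref{prop:sweep} and~\ref{prop:lower} give
\begin{equation}
  \label{eq:fraction}
  \lceil N/K\rceil^{-2}\leq R(n,k,0)\leq(K/N)^2+2/N .
\end{equation}
If $1/\eta$ is an integer and $K/N\geq\eta$, then $R(n,k,0)\to\eta^2$, and Algorithm~\ref{alg:sweep} is asymptotically optimal. For example, if half of the runs may fail, the limiting error is $1/4$. For other values of $\eta$ the two sides of \eqref{eq:fraction} do not meet.

\subsubsection{Case \texorpdfstring{$\eta=1$}{eta = 1}}

The formula $\eta^2$ cannot hold for all $\eta$, as the next result shows. The curve in its proof and the constant $1/e$ are familiar from minimax-regret pricing \citep{Bergemann2008}.

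\begin{Proposition}
If $k/n\to1$ and $n-k\to\infty$, then $R(n,k,0)\to1/e$.
\end{Proposition}

\begin{proof}
For the upper bound, fix an integer $r\geq1$ with $r^2<n-k$. At each step put $l_i:=\lfloor rF(i/r)\rfloor$ for $1\leq i\leq r$, where $F$ is the current reconstruction, and evaluate at a site $i/r$ that maximises $(i/r)(1-l_i/r)$. The sum $\sum_il_i$ can increase at most $r^2$ times, so some successful evaluation leaves it unchanged. Let $i/r$ be its site, and let $c\in[0,1]$ be the maximum at that step. Then $\Fdag(i/r)<(l_i+1)/r$, whence $\int_0^1(1-\Fdag)\,dx\geq c-1/r$. From that step on, $1-F(j/r)\leq\min\{1,cr/j\}$ for $1\leq j\leq r$, whence
\[
  \int_0^1(1-F)\,dx\leq\frac1r+\int_0^1\min\{1,c/x\}\,dx=\frac1r+c-c\log c .
\]
The error is thus at most $2/r-c\log c\leq2/r+1/e$, and $r$ can be taken arbitrarily large.

For the lower bound, answer each evaluation with $H(x):=(1-1/(ex))^+$, where $H(0):=0$. Then $F\leq H$, so $\int_0^1(1-F)\,dx\geq2/e$. Divide $[0,1]$ into $s:=\lfloor n/(n-k)\rfloor$ closed intervals of equal length. One of them, $[\alpha,\beta]$, receives at least $n-k$ evaluations. Let $\Fdag$ equal $H(\alpha)$ on $[0,\alpha]$, $H$ on $[\alpha,\beta]$, and $1$ on $(\beta,1]$. Assumption~\ref{ass:model} holds, and
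\[
  \int_0^1(1-\Fdag)\,dx\leq\alpha(1-H(\alpha))+1/s\leq1/e+1/s .
\]
The error is at least $1/e-1/s$, and $s\to\infty$.
\end{proof}

\section{Application to optimal uncertainty quantification}
\label{sec:ouq}

In the framework of \citet{Owhadi2013}, the function \eqref{eq:ouq} is the sharpest bound on a deviation probability that the available information permits. It is increasing with values in $[0,1]$, and we rescale the range of thresholds of interest to $[0,1]$. Assumption~\ref{ass:model} then says that every run of the optimiser ends at a feasible point, and that all but $k$ of the runs end within $\delta$ of the global maximum. The failures need not be independent, and may be concentrated at the thresholds where they do most harm.

Suppose that the bound is wanted with mean error at most $\delta+\varepsilon$. By \eqref{eq:sweep}, Algorithm~\ref{alg:sweep} achieves this as soon as
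\begin{equation}
  \label{eq:cost}
  N\geq\frac2\varepsilon+\frac{K}{\sqrt\varepsilon}.
\end{equation}
Indeed, $s=2/(\varepsilon N)$ and $t=K/(\sqrt\varepsilon N)$ then satisfy $s+t\leq1$, and hence $s+t^2\leq1$. Each additional failure is thus paid for with $\varepsilon^{-1/2}$ runs, against about $\varepsilon^{-1}$ for repetition on a grid. For example, take $\delta=0$, $\varepsilon=10^{-2}$ and $k=19$. The sweep needs fewer than $400$ runs. A non-adaptive method needs $1980$ by Proposition~\ref{prop:nonadaptive}, and every method needs at least $200$ by Proposition~\ref{prop:lower}.

\begin{Remark}
Proposition~\ref{prop:lower} remains true for functions of the form \eqref{eq:ouq}, as long as the optimiser is a black box that reports only its final value. In the proof, $U$ can be replaced by a continuous increasing function that lies between $H$ and $U$ and is arbitrarily close to $U$ in $L^1$. The resulting $\Fdag$ is the restriction of a distribution function, which is \eqref{eq:ouq} with $\mathcal{A}$ a singleton.
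\end{Remark}

\section{Concluding remarks}
\label{sec:conclusion}

We have determined, to leading order, the minimax error of reconstructing from below or integrating a monotone function when a vanishing fraction of the one-sided observations may fail silently. The answer is given by the single formula \eqref{eq:Psi}, with a transition at $k\asymp\sqrt n$. The balance between repeating evaluations and adding new ones can be struck without any tuning, at the price of a factor two in the error, by repeating an evaluation in proportion to the drop that it reports.

Several questions remain. Algorithm~\ref{alg:main} serves to identify the constant and is not meant for practical use: its relative excess error is only shown to be $O(n^{-1/10}\log n)$, and we have given no efficient construction of balanced designs. It also uses the value of $k$, and we do not know whether the sharp constant can be attained without it. Finally, the limiting error for a general failure fraction $\eta$ is open. It equals $\eta^2$ when $K/N$ decreases to $\eta\in\{1/2,1/3,\dots\}$, but is only $1/e$ when $k/n\to1$ with $n-k\to\infty$.

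\begin{thebibliography}{13}

\bibitem[Bergemann and Schlag(2008)]{Bergemann2008}
D.~Bergemann and K.~H. Schlag.
\newblock Pricing without priors.
\newblock \emph{J. Eur. Econ. Assoc.}, 6(2--3):560--569, 2008.

\bibitem[Bird(2006)]{Bird2006}
R.~S. Bird.
\newblock Improving saddleback search: a lesson in algorithm design.
\newblock In \emph{Mathematics of Program Construction}, Lecture Notes in Computer Science 4014, pages 82--89. Springer, 2006.

\bibitem[Bonnet et~al.(2020)]{Bonnet2020}
L.~Bonnet, J.-L. Akian, \'E.~Savin, and T.~J. Sullivan.
\newblock Adaptive reconstruction of imperfectly-observed monotone functions, with applications to uncertainty quantification, 2020.
\newblock arXiv:2007.05236.

\bibitem[Gaillard et~al.(2023)]{Gaillard2023}
P.~Gaillard, S.~Gerchinovitz, and \'E.~de~Montbrun.
\newblock Adaptive approximation of monotone functions, 2023.
\newblock arXiv:2309.07530.

\bibitem[Kenyon and Yao(1990)]{Kenyon1990}
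C.~Kenyon and A.~C. Yao.
\newblock On evaluating Boolean functions with unreliable tests.
\newblock Technical Report TR-263-90, Princeton University, 1990.

\bibitem[Kiefer(1957)]{Kiefer1957}
J.~Kiefer.
\newblock Optimum sequential search and approximation methods under minimum regularity assumptions.
\newblock \emph{J. Soc. Indust. Appl. Math.}, 5(3):105--136, 1957.

\bibitem[Knaster et~al.(1929)]{KKM1929}
B.~Knaster, C.~Kuratowski, and S.~Mazurkiewicz.
\newblock Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe.
\newblock \emph{Fund. Math.}, 14:132--137, 1929.

\bibitem[Novak(1992)]{Novak1992}
E.~Novak.
\newblock Quadrature formulas for monotone functions.
\newblock \emph{Proc. Amer. Math. Soc.}, 115(1):59--68, 1992.

\bibitem[Owhadi et~al.(2013)]{Owhadi2013}
H.~Owhadi, C.~Scovel, T.~J. Sullivan, M.~McKerns, and M.~Ortiz.
\newblock Optimal Uncertainty Quantification.
\newblock \emph{SIAM Rev.}, 55(2):271--345, 2013.

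\bibitem[Pelc(2002)]{Pelc2002}
A.~Pelc.
\newblock Searching games with errors---fifty years of coping with liars.
\newblock \emph{Theoret. Comput. Sci.}, 270:71--109, 2002.

\bibitem[Rivest et~al.(1980)]{Rivest1980}
R.~L. Rivest, A.~R. Meyer, D.~J. Kleitman, K.~Winklmann, and J.~Spencer.
\newblock Coping with errors in binary search procedures.
\newblock \emph{J. Comput. System Sci.}, 20(3):396--404, 1980.

\bibitem[Selezneva and Liu(2021)]{Selezneva2021}
S.~N. Selezneva and Y.~Liu.
\newblock Learning of monotone functions with single error correction.
\newblock \emph{Discrete Math. Appl.}, 2021.
\newblock doi:10.1515/dma-2021-0017.

\bibitem[Shrotriya and Neykov(2022)]{Shrotriya2022}
S.~Shrotriya and M.~Neykov.
\newblock Adversarial sign-corrupted isotonic regression, 2022.
\newblock arXiv:2207.07075.

\end{thebibliography}

\end{document}
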